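# Reduction to the Isotropy for Banach–Mazur Compacta: Hilbert Cubes from Dimension Three On

Claude

*Autonomous unpublished manuscript*

## Abstract

The Banach–Mazur compactum is the space of isometry classes of $n$-dimensional normed spaces. A classical problem asks whether it is homeomorphic to the Hilbert cube, and the answer is known to be negative for real planes. We prove that it is positive in every real dimension $n\ge3$ and every complex dimension $n\ge2$. The proof combines the orbit equivalence $(X\times G/H)/G\cong X/H$ with Oliver's transfer, replacing the orthogonal group by the normalizer of a maximal torus. The same reduction completes West's problem on hyperspaces. For a compact Lie group $G$ acting on a nondegenerate Peano continuum $X$, the orbit space $2^X/G$ is a Hilbert cube exactly when a maximal torus of $G$ is not transitive on $X$.

## 1 Introduction

Spaces of shapes are usually orbit spaces, and their topology is hardest to control at the most symmetric shapes. A basic example is the *Banach–Mazur compactum*.

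Formally, let $\mathbb K\in\{\mathbb R,\mathbb C\}$. The compactum $\mathrm{BM}_{\mathbb K}(n)$ consists of the isometry classes of $n$-dimensional normed spaces over $\mathbb K$, with the metric
$$d(E,E')=\inf\{\log(\|A\|\,\|A^{-1}\|) : A:E\to E'\text{ a linear isomorphism}\}.$$
The question whether $\mathrm{BM}_{\mathbb R}(n)$ is homeomorphic to the Hilbert cube $Q=[0,1]^{\mathbb N}$ is usually attributed to Pełczyński. It is part of Problem 899 of West (1990).

Earlier work located the difficulty at a single point. The compactum is an absolute retract (Antonyan, 2000), and the complement of the Euclidean point is a $Q$-manifold (Antonyan, 2003; Ageev et al., 2004). For $n=2$ this complement is not contractible, so $\mathrm{BM}_{\mathbb R}(2)\not\cong Q$ (Ageev & Bogatyi, 1998; Antonyan, 2000). To our knowledge, every case $n\ge3$ has remained open. Appendix A gives further background.

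A positive answer requires small perturbations of the compactum that avoid the Euclidean point. Equivariant constructions cannot supply them, because the Euclidean norm is, up to scale, the only norm fixed by $\mathrm O(n)$.

In this work, we remove this obstacle by *reduction to the isotropy*. García-Castellanos et al. (2026) use that principle to turn a problem about $G$ acting on $X\times G/H$ into an easier one about $H$ acting on $X$. Here we adjoin a homogeneous factor on purpose. We choose it so that its isotropy subgroup preserves a non-Euclidean norm, and so that conclusions survive when the factor is forgotten again.

This shows that **$\mathrm{BM}_{\mathbb R}(n)\cong Q$ for all $n\ge3$**. It also lets us determine exactly when the hyperspace of a Peano continuum, taken modulo a compact Lie group, is a Hilbert cube.

## 2 Main Result

This section proves the reduction principle behind both applications. Definitions and the published results we use are collected in Appendix B.

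**Problem Formulation.** A point $p$ of a compact metric space $Z$ is a *$Z$-point* if the identity of $Z$ is a uniform limit of maps $Z\to Z\setminus\{p\}$. Let $G$ be a compact Lie group, $Y$ a compact equivariant absolute retract ($G$-AR), and $o\in Y$ a fixed point. We want to show that $[o]$ is a $Z$-point of $Y/G$, even when every $G$-map $Y\to Y$ fixes $o$.

**Approach Overview.** Throughout, $T$ is a maximal torus of $G$ and $N=N_G(T)$ is its normalizer. We replace $Y$ by $Y\times G/N$, which reduces the acting group to $N$. We then return to $Y/G$ using the fact that $G/N$ is connected and has Euler characteristic one.

### 2.1 Orbit Equivalence

**Lemma 2.1 (Orbit Equivalence; cf. García-Castellanos et al., 2026, Lemma 2.1).** *Let $X$ be a $G$-space and $H\le G$ a closed subgroup. Then $[x,gH]\mapsto[g^{-1}x]$ is a homeomorphism $(X\times G/H)/G\to X/H$. Forgetting the second factor corresponds to the projection $X/H\to X/G$.*

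*Proof.* The map is induced by $(x,g)\mapsto g^{-1}x$, and its inverse is induced by $x\mapsto(x,H)$. Both are continuous because orbit maps are open. ∎

The next lemma is the normalizer step in the transfer proof of the Conner conjecture (Oliver, 1976; Lewis et al., 1981).

**Lemma 2.2 (Forgetting the Homogeneous Factor).** *Let $X$ be a metrizable $G$-space with the $G$-homotopy type of a $G$-CW complex. If $(X\times G/N)/G\cong X/N$ is contractible, then so is $X/G$.*

*Proof.* See Appendix C.1.

> **Intuition for the choice of factor.** For $G=\mathrm O(3)$, the space $G/N$ is the projective plane of axes in $\mathbb R^3$. A round ball cannot be deformed equivariantly into a non-round body. A round ball *with a marked axis* can: sharpen it slightly at the two poles. Since $\chi(\mathbb{RP}^2)=1$, forgetting the axis creates no cohomology. For $G=\mathrm O(2)$ we have $N=G$, and there is nothing to mark.

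### 2.2 Topological Reduction to the Isotropy

**Theorem 2.1 (Topological Reduction to the Isotropy).** *Let $Y$ be a compact $G$-AR and $o\in Y$ a fixed point. Suppose that:*

1. *$o$ has arbitrarily small invariant open neighborhoods that contract equivariantly, within themselves, to $o$;*
2. *$[o]$ is a $Z$-point of $Y/N$.*

*Then $[o]$ is a $Z$-point of $Y/G$.*

*Proof.* Both $Y/N$ and $Y/G$ are absolute retracts by Theorem B.3. Let $U$ be a neighborhood as in (1). Then $U/N$ is contractible. By (2) and Theorem B.2, so is $(U\setminus\{o\})/N$. By Theorem B.3, Lemma 2.2 applies to $U\setminus\{o\}$, so $(U\setminus\{o\})/G$ is contractible.

Write $W=U/G$ and $p=[o]$. The space $W\setminus\{p\}$ is a contractible ANR, hence an AR. Choose a closed neighborhood $B$ of $p$ in $Y/G$ with $B\subset W$. The inclusion $\partial B\to W\setminus\{p\}$ extends to a map $B\to W\setminus\{p\}$. Extend it by the identity outside $B$.

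The resulting self-map of $Y/G$ misses $p$ and moves points by at most $\operatorname{diam}W$. This diameter can be made arbitrarily small. ∎

## 3 Use Cases: Normed Spaces and Hyperspaces

### 3.1 Banach–Mazur Compacta

Let $n\ge2$, and let $G=\mathrm O(n)$ or $\mathrm U(n)$ according to $\mathbb K$. We regard seminorms as continuous functions on the Euclidean unit sphere, with the uniform metric. Write $o=|\cdot|$ for the Euclidean norm, and let $\xi$ be a standard Gaussian vector in the real space underlying $\mathbb K^n$. Define
$$M(h)=\mathbb E\big[h(\xi)\,\xi\xi^*\big],\qquad C=\{h\text{ a seminorm on }\mathbb K^n : M(h)=M(o)\}.$$

A first reduction, along the homogeneous space $\mathrm{GL}_n(\mathbb K)/G$ of ellipsoids, gives a convex model of the compactum.

**Lemma 3.1 (Canonicalization).** *The set $C$ is compact, convex and $G$-invariant, and it consists of norms. The natural map $C/G\to\mathrm{BM}_{\mathbb K}(n)$ is a homeomorphism. Every $N$-invariant norm is linearly isometric to an $N$-invariant member of $C$.*

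*Proof.* See Appendix C.2.

**Theorem 3.1.** *$\mathrm{BM}_{\mathbb R}(n)\cong Q$ for every $n\ge3$, and $\mathrm{BM}_{\mathbb C}(n)\cong Q$ for every $n\ge2$.*

*Proof.* By Lemma 3.1 and Theorem B.3, $C$ is a compact $G$-AR and $\mathrm{BM}_{\mathbb K}(n)=C/G$ is an AR. By Theorem B.1, it suffices to find two self-maps of $C/G$, arbitrarily close to the identity, with disjoint images.

Call a norm *analytic* if it is real-analytic on $\mathbb K^n\setminus\{0\}$. This property depends only on the isometry class. One map will take only analytic values and the other only non-analytic values.

**Step 1: Analytic approximation.** Let $k_j$ be the probability density on $G$ proportional to $(n+\operatorname{Re}\operatorname{tr}u)^j$. Put
$$P_jh=\int_G k_j(u)\;h\circ u^{-1}\,du .$$
This maps $C$ to itself because $C$ is closed, convex and invariant. It is equivariant because $k_j$ is a class function. The densities concentrate at the identity and $C$ is equicontinuous, so $P_j\to\mathrm{id}$ uniformly on $C$.

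For a unit vector $e$ and $g\in G$,
$$(P_jh)(ge)=\int_G k_j(gu)\,h(u^{-1}e)\,du .$$
The right side is a polynomial in the real coordinates of $g$. The map $g\mapsto ge$ is an analytic submersion onto the sphere, so $P_jh$ is analytic.

**Step 2: Avoiding the Euclidean point.** Decompose $\mathbb K^n=E_1\oplus\dots\oplus E_k$ into irreducible $T$-modules. Over $\mathbb C$ these are $n$ lines. Over $\mathbb R$ they are $\lfloor n/2\rfloor$ planes, together with one line if $n$ is odd. They are pairwise non-isomorphic, so $N$ permutes them.

The hypothesis on $n$ says precisely that $k\ge2$. The $N$-invariant norm $|x_1|+\dots+|x_k|$, where $x_i\in E_i$, is therefore not differentiable at the nonzero points of $E_1$. By Lemma 3.1, $C$ contains a non-analytic $N$-invariant norm $h_0$.

For $0<t<1$, the map
$$h\longmapsto(1-t)P_jh+t\,h_0$$
is an $N$-equivariant self-map of $C$. Its values are non-analytic, so it misses $o$. Letting $j\to\infty$ and $t\to0$ shows that $[o]$ is a $Z$-point of $C/N$.

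Open balls about $o$ in $C$ are invariant and convex, so Theorem 2.1 applies. We obtain maps $z:C/G\to(C/G)\setminus\{[o]\}$ arbitrarily close to the identity.

**Step 3: Non-analytic approximation.** Let $a(h)$ and $b(h)$ be the minimum and maximum of $h\in C$ on the sphere. For $0<t<1$, define the norm
$$R_th=\max\Big\{h,\ \big((1-t)a(h)+t\,b(h)\big)\,|\cdot|\Big\}.$$
This construction is continuous and $G$-equivariant, so it induces a map $\bar R_t:C/G\to\mathrm{BM}_{\mathbb K}(n)$. We have
$$h\le R_th\le\big(1+t\,b(h)/a(h)\big)h,$$
and $b/a$ is bounded on the compact set $C$. Hence $\bar R_t\to\mathrm{id}$ uniformly as $t\to0$.

If $h\ne o$, then $a(h)<b(h)$, since $o$ is the only multiple of $|\cdot|$ in $C$. In that case $R_th$ is constant on a nonempty open subset of the sphere, but not on the whole sphere. The sphere is connected, so $R_th$ is not analytic.

The map induced by $P_j$ and the map $\bar R_t\circ z$ therefore have disjoint images, as required. ∎

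**Corollary 3.1.** *For $n\ge3$, the compacta $\mathrm{BM}_{\mathbb R}(n)$ are topologically homogeneous and mutually homeomorphic. The space of all convex bodies in $\mathbb R^n$ modulo affine equivalence is also a Hilbert cube.*

*Proof.* The Hilbert cube is homogeneous. The space of affine classes is homeomorphic to $\mathrm{BM}_{\mathbb R}(n)$ by Antonyan & Jonard-Pérez (2013). ∎

### 3.2 Hyperspaces

A *Peano continuum* is a compact, connected, locally connected metric space. Write $2^X$ for the space of nonempty closed subsets of $X$, with the Hausdorff metric.

West (1976) asked whether $2^G/G$ is an AR, and whether it is a Hilbert cube, when a compact connected Lie group acts on itself by translations. It is always an AR (Antonyan, 2003), and it is not a Hilbert cube for the circle (Toruńczyk & West, 1980). The following theorem decides all cases, for arbitrary actions.

**Theorem 3.2.** *Let a compact Lie group $G$ act on a Peano continuum $X$ with more than one point. Then $2^X/G\cong Q$ if and only if $T$ is not transitive on $X$.*

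*Proof.* See Appendix D.

**Corollary 3.2.** *For a compact connected Lie group $G$ acting on itself by translations, $2^G/G\cong Q$ if and only if $G$ is non-abelian.*

## 4 Discussion and Future Work

We showed that avoiding a fixed point in an orbit space reduces to the same task for the normalizer of a maximal torus. This identifies the common cause of the two classical counterexamples, $\mathrm{BM}_{\mathbb R}(2)$ and $2^{S^1}/S^1$: in both, a torus acts transitively on the underlying circle. No torus acts transitively on a sphere of higher dimension.

The maps in Theorem 2.1 come from an extension theorem and are not explicit. We do not know whether they can be chosen uniformly Lipschitz for the Banach–Mazur metric. Our argument also does not cover compact groups that are not Lie groups.

## A Related Work

The closest work is Antonyan (2003). He models $\mathrm{BM}_{\mathbb R}(n)$ as an $\mathrm O(n)$-orbit space and proves that the quotient of his model by any subgroup that is *not* transitive on the sphere is a Hilbert cube. Theorem 2.1 supplies the passage from such a subgroup to $\mathrm O(n)$ itself. Verifying Toruńczyk's criterion with two geometrically different approximations also follows that line of work. Despite its title, the negative result of Ageev & Bogatyi (1998) concerns $n=2$.

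Theorem 3.2 was known for the trivial group (Curtis & Schori, 1978), for finite groups (Antonyan, 2003), and for the transitive actions on the circle (Toruńczyk & West, 1980; Antonyan, 2003). Related non-transitive orthogonal actions are treated by Antonyan (2020).

Several of our tools are borrowed. The identity in Lemma 2.1 is classical, and the transfer along it is Oliver's. The position used in Lemma 3.1 comes from the determinant maximization of D. R. Lewis (1979), and its linear description is the minimal mean width condition of Giannopoulos & Milman (2000). Lemma D.3 is a rational form of the deletion–contraction computation of Hughes & Swartz (2012).

## B Mathematical Preliminaries

All maps are continuous. AR and ANR mean absolute retract and absolute neighborhood retract for metrizable spaces. A map from a closed subset of a metrizable space into an AR extends to the whole space.

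A *Banach $G$-space* carries a continuous linear isometric action. A compact $G$-space is a *$G$-AR* if it is an equivariant retract of a Banach $G$-space. It is then a $K$-AR for each closed subgroup $K\le G$. We write $Y^K$ for the $K$-fixed set and $K^\circ$ for the identity component.

A subset $Z'\subset Z$ is *homotopy dense* if there is a homotopy $\eta_t:Z\to Z$ with $\eta_0=\mathrm{id}$ and $\eta_t(Z)\subset Z'$ for all $t>0$.

**Theorem B.1 (Toruńczyk, 1980).** *A compact AR is homeomorphic to $Q$ if, for every $\varepsilon>0$, it has two self-maps that are $\varepsilon$-close to the identity and have disjoint images.*

**Theorem B.2 (see Toruńczyk, 1978; van Mill, 1989).** *Open subsets of ANRs are ANRs, and contractible ANRs are ARs. If $p$ is a $Z$-point of a compact ANR and $W$ is open, then $W\setminus\{p\}\hookrightarrow W$ is a homotopy equivalence. In particular, the complement of any point of $Q$ is contractible.*

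**Theorem B.3 (Antonyan, 1990, 2003; Antonyan & Elfving, 2007).** *If $Y$ is a compact $G$-AR, then $Y/G$ is an AR, and each invariant open subset of $Y$ has the $G$-homotopy type of a $G$-CW complex. Nonempty compact convex invariant subsets of Banach $G$-spaces are $G$-ARs. So is $2^X$, for every action of $G$ on a Peano continuum $X$.*

**Theorem B.4 (Transfer; Oliver, 1982; Lewis et al., 1981).** *Let $X$ be a $G$-CW complex, $H\le G$ a closed subgroup, and $\pi:X/H\to X/G$ the projection. For every abelian group $A$ there is a homomorphism $\tau:H^j(X/H;A)\to H^j(X/G;A)$ such that $\tau\pi^*$ is multiplication by $\chi(G/H)$.*

**Theorem B.5 (see Bredon, 1972; Illman, 1983).** *We have $N^\circ=T$, $G=G^\circ N$ and $\chi(G/N)=1$. For a metrizable $G$-space $X$, paths in $X/G$ lift to $X$. A compact smooth $G$-manifold, possibly with boundary, is a finite $G$-CW complex.*

**Theorem B.6 (Curtis & Nhu, 1985; Curtis, 1986; Bing, 1949).** *For a Peano continuum $P$, the finite sets are homotopy dense in $2^P$. Moreover, $P$ has a compatible geodesic metric.*

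Taking closed $t$-neighborhoods in a geodesic metric shows that the sets with nonempty interior are also homotopy dense in $2^P$.

## C Reduction to the Isotropy

### C.1 Proof of Lemma 2.2

The space $X/G$ is path-connected, being an image of $X/N$, and it has the homotopy type of a CW complex. Since $\chi(G/N)=1$, Theorem B.4 embeds $H^j(X/G;A)$ in $H^j(X/N;A)$, which vanishes for $j>0$. Taking $A=\mathbb Q/\mathbb Z$ gives $H_j(X/G;\mathbb Z)=0$ for $j>0$.

Let $\gamma$ be a loop in $X/G$. Lift it to a path in $X$ from $x$ to $gx$. Since $G=G^\circ N$, there is a path $g_t$ in $G$ from $g$ to an element of $N$. Appending $g_tx$ to the lift gives a path that projects to a loop in $X/N$. That loop is null-homotopic, and its image in $X/G$ is $\gamma$ followed by a constant path.

Thus $X/G$ is simply connected and acyclic. It is contractible by the theorems of Hurewicz and Whitehead. ∎

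### C.2 Proof of Lemma 3.1

Put $\beta=\dim_{\mathbb R}\mathbb K$ and $c=\mathbb E|\xi|$. Polar integration gives
$$\operatorname{tr}M(h)=(\beta n+1)\,\mathbb Eh(\xi).$$
So $h\in C$ if and only if $\mathbb Eh(\xi)=c$ and $M(h)$ is scalar. The scalar is then $c(\beta+1/n)$.

**1) The set $C$.** It is clearly closed, convex and invariant. For $h\in C$ and a unit vector $e$, conditioning on $e^*\xi$ and applying Jensen's inequality gives $h(e)\,\mathbb E|e^*\xi|\le c$. The members of $C$ are therefore uniformly Lipschitz, and $C$ is compact.

If $h(e)=0$, then $h(\xi)$ is independent of $e^*\xi$. This gives $e^*M(h)e=c\beta$, a contradiction. Hence $C$ consists of norms.

**2) The canonical position.** Let $h$ be any norm. Then $\ell_h(A)=\mathbb Eh(A\xi)$ is a norm on matrices. By compactness and strict concavity of $\log\det$, there is a unique positive definite matrix $A_h$ of maximal determinant subject to $\ell_h(A)\le c$.

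On positive definite matrices,
$$\ell_h(A)=(2\pi)^{-\beta n/2}(\det A)^{-\beta}\int h(x)\,e^{-|A^{-1}x|^2/2}\,dx .$$
This function is smooth. Its derivative at $I$ in a self-adjoint direction $B$ is
$$\operatorname{tr}\big(BM(h)\big)-\beta\,\ell_h(I)\operatorname{tr}B .$$
The Lagrange condition is necessary and sufficient in this convex problem. It says that $A_h=I$ exactly when $\ell_h(I)=c$ and the derivative is a multiple of $\operatorname{tr}B$. The multiple is automatically positive, by homogeneity of $\ell_h$. Thus $A_h=I$ if and only if $h\in C$.

**3) The orbit space.** We have $\ell_h(Au)=\ell_h(A)$ for $u\in G$. By polar decomposition, the maximizers of $|\det A|$ among all matrices with $\ell_h(A)\le c$ form the single coset $A_hG$. Since $\ell_{h\circ A}(A')=\ell_h(AA')$, it follows that
$$h\circ A\in C\iff A\in A_hG .$$
Each isometry class therefore meets $C$ in exactly one $G$-orbit. The map $C/G\to\mathrm{BM}_{\mathbb K}(n)$ is a continuous bijection from a compact space to a metric space, hence a homeomorphism.

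Finally, if $h$ is $N$-invariant, uniqueness gives $uA_hu^{-1}=A_h$ for all $u\in N$. So $h\circ A_h\in C$ is $N$-invariant. ∎

## D Computation for Hyperspaces

We prove Theorem 3.2 after two approximation lemmas.

### D.1 Equivariant Approximation

Let $Y$ be a compact $G$-AR, with an equivariant retraction $\rho:E\to Y$ from a Banach $G$-space. Let $Y'\subset Y$ be invariant. Call a closed subgroup $K$ *good for $Y'$* if $Y'\cap Y^K$ is homotopy dense in $Y^K$.

**Lemma D.1.** *Let $D$ be a finite $G$-CW complex whose isotropy subgroups are good for $Y'$. Then every $G$-map $f:D\to Y$ is a uniform limit of $G$-maps into $Y'$.*

*Proof.* Induct on the number of cells. Write $D=D'\cup(G/K\times B^j)$, where $B^j$ is the closed unit ball, and approximate $f|_{D'}$ by a $G$-map $f':D'\to Y'$.

By Dugundji's extension theorem, followed by averaging over $G$, the difference $f'-f$ extends to a $G$-map $e:D\to E$ with the same uniform bound. Then $\rho\circ(f+e)$ extends $f'$. Since $Y$ is compact, this extension is as close to $f$ as we wish.

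On $\{K\}\times B^j$ it gives a map $\varphi:B^j\to Y^K$ that sends the boundary into $Y'$. Let $\eta_t$ witness homotopy density in $Y^K$. For small $\delta>0$, replace $\varphi(b)$ by
$$\eta_{\delta(1-|b|)}\big(\varphi(b)\big).$$
This keeps the boundary values and moves all other values into $Y'$. Extend equivariantly over the cell. ∎

**Lemma D.2.** *Let $L\subset O\subset Y$ be invariant, with $L$ compact and $O$ open. Suppose every closed subgroup fixing a point of $O$ is good for $Y'$. Then the inclusion $L\to Y$ is a uniform limit of $G$-maps into $Y'$.*

*Proof.* By the Peter–Weyl theorem, finite-dimensional invariant subspaces have dense union in $E$. A partition of unity, followed by averaging, gives a $G$-map $p:L\to V$ close to the inclusion, where $V$ is such a subspace. We may assume $p(L)\subset\rho^{-1}(O)$.

A regular superlevel set of an invariant smooth bump function on $V$ gives a compact smooth $G$-manifold $D$ with $p(L)\subset D\subset\rho^{-1}(O)$. Its isotropy subgroups fix points of $O$. By Theorem B.5 we may apply Lemma D.1 to $\rho|_D$. Composing with $p$ gives the result. ∎

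From now on $Y=2^X$, and $o\in Y$ is the whole set $X$. Call $A\in Y$ *fat* if it has nonempty interior, and *thin* otherwise.

Taking preimages identifies $2^{X/K}$ with $Y^K$, and $X/K$ is a Peano continuum. If $K$ is not transitive, each $K$-orbit is thin, because an orbit with interior would be open and closed in $X$. Finite unions of such orbits are thin as well. Theorem B.6 therefore gives:

$$\text{every closed }K\text{ is good for the fat sets, and every non-transitive one for the thin sets.}\tag{$*$}$$

### D.2 Non-Transitive Maximal Torus

Assume that $T$ is not transitive. By $(*)$ and Lemma D.2 with $L=O=Y$, the identity of $Y/G$ is a limit of maps into classes of fat sets. By Theorems B.1 and B.3, it remains to prove the same for thin sets.

If $G$ is not transitive, this follows in the same way. Suppose then that $G$ is transitive.

The group $N$ is not transitive, since otherwise the connected space $X$ would be a finite disjoint union of at least two closed $T$-orbits. Applying $(*)$ and Lemma D.2 to the group $N$ gives $N$-maps from $Y$ into the thin sets, arbitrarily close to the identity. They miss $o$, so $[o]$ is a $Z$-point of $Y/N$.

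Give the homogeneous space $X$ an invariant Riemannian metric. Hausdorff balls about $o$ contract equivariantly to $o$, by replacing each set with its closed $t$-neighborhood. Theorem 2.1 now gives maps $z:Y/G\to(Y/G)\setminus\{[o]\}$ close to the identity.

Let $L\subset Y$ be the preimage of $z(Y/G)$, and put $O=Y\setminus\{o\}$. A subgroup fixing a point of $O$ is not transitive. By Lemma D.2, a small equivariant perturbation sends $L$ into the thin sets. Composing the induced map with $z$ proves that $Y/G\cong Q$.

### D.3 Transitive Maximal Torus

Homology in this subsection has rational coefficients. For a unitary representation $V$ of a torus $T$, let $S(V)$ be its unit sphere and $S^V$ its one-point compactification. Let $\operatorname{rk}V$ be the dimension of the rational span of its weights, and put
$$h_j(V,T)=\widetilde H_j(S^V/T).$$
For $V\ne0$, this is naturally isomorphic to $\widetilde H_{j-1}(S(V)/T)$.

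**Lemma D.3.** *The group $h_j(V,T)$ vanishes unless $j\equiv\operatorname{rk}V\pmod2$. If $\lambda$ is a nonzero character in the rational span of the weights of $V$, then $h_j(V,T)\to h_j(V\oplus\mathbb C_\lambda,T)$ is injective.*

*Proof.* Induct on $\dim V$, for all tori at once. The vanishing claim is clear for $V=0$. Consider adding a summand $\mathbb C_\lambda$.

If $\lambda=0$, homology shifts by two. If $\lambda$ lies outside the span of the weights, then $(V\oplus\mathbb C_\lambda)/T=V/T\times[0,\infty)$, whose one-point compactification is contractible.

Otherwise let $K=\ker\lambda$. By Lemma 2.1, the complement of $V/T$ in $(V\oplus\mathbb C_\lambda)/T$ is
$$(V\times T/K)/T\times(0,\infty)\cong V/K\times(0,\infty).$$
The finite group $K/K^\circ$ acts trivially on $h_*(V,K^\circ)$, because it acts through the connected group $T/K^\circ$. We obtain an exact sequence
$$h_j(V,K^\circ)\to h_j(V,T)\to h_j(V\oplus\mathbb C_\lambda,T)\to h_{j-1}(V,K^\circ).$$
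Restriction to $K^\circ$ lowers the rank of $V$ by one. Both claims now follow from the inductive hypothesis. ∎

Assume that $T$ is transitive, and put $Y_0=Y\setminus\{o\}$. We show that $Y_0/G$ has nonzero homology in a positive degree. By Theorem B.2, this implies $Y/G\not\cong Q$.

**Step 1: The action.** We may assume the action is effective. Being abelian and transitive, $T$ then acts freely, and so does each of its conjugates. These cover $G^\circ$, so $G^\circ$ acts freely and equals $T$.

Thus $X=T$ has dimension $r\ge1$, and $G=T\rtimes F$ for a finite group $F$ of automorphisms of $T$. A closed subgroup is transitive exactly when it contains $T$.

**Step 2: A representation with the right orientation.** Let $\Lambda=\mathbb Z^r$ be the character lattice. The $F$-translates of the coordinate hyperplanes cut $\mathbb R^r$ into a rational fan. Define the barycenter of a nonzero cone as the sum of the primitive generators of its rays. For each nonempty chain of nonzero cones, add up their barycenters, and let $\Omega$ be the set of these sums.

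The set $\Omega\subset\Lambda\setminus\{0\}$ is invariant under $F$ and $-1$, and it contains the standard basis. It indexes the simplices of a barycentric triangulation of $S^{r-1}$. The action of $F$ preserves the order of vertices by cone dimension, so the simplicial chain groups sum to the permutation module $\mathbb Q[\Omega]$.

Alternating products of determinants agree on chains and on homology, and all these determinants are $\pm1$. Hence the sign of $f\in F$ as a permutation of $\Omega$ equals $\det(f|_\Lambda)=\det(f|_{\mathfrak t})$, where $\mathfrak t$ is the Lie algebra of $T$.

Let $W$ be the $G$-module of real functions on $X$ with Fourier support in $\Omega$, and put $V=W^{\oplus3}$. Then
$$V^T=0,\qquad\operatorname{rk}V=r,\qquad\det(f|_V)=\det(f|_{\mathfrak t})\quad(f\in F).$$
Here and below, a real $T$-module without nonzero fixed vectors is regarded as a complex one with nonzero weights.

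**Step 3: A nonzero class.** Put $m=\dim_{\mathbb R}V-1-r>0$. The free $T$-orbits form an open $m$-manifold in the compact semialgebraic set $S(V)/T$. Its tangent space at $[v]$ is $V/(\mathbb Rv\oplus\mathfrak tv)$. It is therefore oriented, and $F$ preserves the orientation by Step 2.

Only finitely many isotropy subgroups of $T$ occur. If one is nontrivial and has dimension $s$, then at least $\max(s,1)$ of the basis characters are nontrivial on it. Its stratum in $S(V)/T$ thus has codimension at least $6\max(s,1)-s\ge5$.

The fundamental class of the open manifold consequently extends uniquely to $S(V)/T$, giving
$$0\ne\omega\in H_m(S(V)/T)^F=H_m(S(V)/G).$$
By Lemma D.3 and passage to $F$-invariants, $\omega$ remains nonzero in $H_m(S(V\oplus V')/G)$ for every finite-dimensional $G$-module $V'$ with $(V')^T=0$.

**Step 4: The class survives in the hyperspace.** No isotropy subgroup of $S(V)$ contains $T$. Applying $(*)$ and Lemma D.1 to the constant map with value $o$ gives a $G$-map $\alpha:S(V)\to Y_0$.

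Suppose $\alpha_*\omega=0$ in $H_m(Y_0/G)$. Then it already vanishes in $H_m(L/G)$ for some compact invariant $L\subset Y_0$ containing $\alpha(S(V))$.

Using an invariant metric on $X$, send $A\in L$ to the function $\operatorname{dist}(\cdot,A)$ minus its mean. This is a nowhere-zero $G$-map into the mean-zero part of $L^2(X)$. By compactness, its orthogonal projection to some finite-dimensional invariant subspace $V'$ of that part is still nowhere zero. Normalizing gives a $G$-map $\sigma:L\to S(V')$, with $(V')^T=0$.

The formula
$$v\longmapsto\big(\cos\theta\cdot v,\ \sin\theta\cdot\sigma\alpha(v)\big),\qquad0\le\theta\le\pi/2,$$
is a $G$-homotopy in $S(V\oplus V')$ from the inclusion of $S(V)$ to a map that factors through $\alpha:S(V)\to L$. So $\omega$ vanishes in $H_m(S(V\oplus V')/G)$, contradicting Step 3.

Hence $H_m(Y_0/G)\neq0$, which completes the proof of Theorem 3.2. ∎
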